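\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[]{On the Limits of \\Greedy Wasserstein Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger proved that greedy minimization of the Wasserstein distance $W_2$ on $[0,1]$ gives integrated discrepancy $\mathcal{O}(n^{1/3})$ for infinitely many $n$. His argument also applies if each step realizes only a fixed fraction $t>0$ of the best possible gain over a random point. We show that the exponent $1/3$ is optimal in that generality: for every $\varepsilon>0$ and all sufficiently small $t$, there is such a sequence with integrated discrepancy at least $n^{1/3-\varepsilon}$ for \textit{all} large $n$. A power of $n$ can be lost for every $t<1$, and the worst exponent is comparable to $1-t$. For exact greedy minimization on $[0,1]^d$ with $d \geq 2$, we show that the discrepancy is $\gtrsim n^{1-1/d}$ infinitely often, so the square root barrier for the discrepancy cannot be broken there.
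\end{abstract}
\maketitle

\section{Introduction and Main Results}
\subsection{Motivation.}
For a sequence $(x_k)_{k=1}^{\infty}$ in $[0,1]$, let
$$ g_n(x) = \#\left\{1 \leq k \leq n: x_k \leq x\right\} - nx.$$
We measure the size of $g_n$ in three ways,
$$ E_n = \int_0^1 g_n(x)^2 dx, \qquad \Delta_n = \sup_{0 \leq x \leq 1} |g_n(x)|, \qquad M_n = \max_{0 \leq x \leq 1} \left| \int_0^x g_n(y) dy \right|,$$
and call these the energy, the discrepancy and the integrated discrepancy. Kritzinger \cite{kritzinger} proposed to extend a finite set by choosing each $x_{n+1}$ so that $E_{n+1}$ is minimal, and proved $E_n \lesssim n$. Steinerberger \cite{stein} identified this rule with greedy Wasserstein minimization: one has
$$ E_n = n^2 \cdot W_2\left(\frac1n \sum_{k=1}^n \delta_{x_k}, dx\right)^2.$$
He also showed that it does better than random points, for which $M_n \sim n^{1/2}$.

\begin{thm}[Steinerberger \cite{stein}]
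For any Kritzinger sequence, the inequality $M_n \leq 2 n^{1/3}$ holds infinitely often.
\end{thm}

Both the exponent and the restriction to a subsequence look like artifacts. A logarithmic bound is expected in \cite{stein}, where it is also pointed out that the central inequality of the proof, a lower bound for the gain of one greedy step, could be replaced by a different one. We determine how far such arguments can go if they are indifferent to a constant factor in the gain.

\subsection{Weakly greedy sequences.}
Let $E_{n+1}(x)$ be the energy of $x_1, \dots, x_n, x$. The \textit{gain} of $x$ is its advantage over a uniformly random point,
$$ \gamma_n(x) = \int_0^1 E_{n+1}(y) dy - E_{n+1}(x).$$
For $0 < t \leq 1$, we call a sequence \textit{$t$-greedy} if, for all sufficiently large $n$,
$$ \gamma_n(x_{n+1}) \geq t \cdot \max_{0 \leq x \leq 1} \gamma_n(x).$$
This is modeled on the weak greedy algorithms of Temlyakov \cite{tem}. Kritzinger sequences are the case $t=1$, and the class grows as $t$ decreases. The arguments of \cite{kritzinger, stein} see $t$ only through the constants (see \S 2.1): every $t$-greedy sequence satisfies
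\begin{equation} \label{eq:base}
\begin{gathered}
E_n \lesssim n, \quad \Delta_n \lesssim n^{2/3}, \quad M_n \lesssim n^{1/2} \qquad \mbox{for all}~n,\\
M_n \lesssim n^{1/3} \qquad \mbox{for infinitely many}~n.
\end{gathered}
\end{equation}
Here and in Theorem 3, the constants depend on $t$ and on the initial points. Our main result is that none of these four exponents can be lowered for all $t$ at once.

\begin{theorem}
For every $\varepsilon>0$ there are $t>0$ and a $t$-greedy sequence such that, for all sufficiently large $n$,
$$ M_n \geq n^{1/3 - \varepsilon}, \qquad \Delta_n \geq n^{2/3-\varepsilon} \qquad \mbox{and} \qquad E_n \geq n^{1-\varepsilon}.$$
There is a second $t$-greedy sequence with $M_n \geq n^{1/2-\varepsilon}$ for infinitely many $n$.
\end{theorem}

Thus $1/3$ is the true exponent for weakly greedy sequences, and `infinitely often' cannot be replaced by `always'. Our examples need no initial set: they obey the rule from the first step on.

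The first sequence keeps returning to the point $0$, and the exponent can be read off from the following heuristic. A stack of $s$ points at the origin lowers the gain there by about $H = s^2/n$. The stack can only grow while the other points offset this by a potential well of depth $H$. Such a well takes at least $\sim H^2$ steps to dig and accepts $\sim H$ points. At best, then, $s \sim n/H$ and $H \sim n^{1/3}$. The difficulty is that the rule forces points into any deep well, which fills it. We get around this by digging wells on many scales, with the finer wells paying for the coarser ones.

\subsection{What if the minimization is almost exact?}
One might hope that logarithmic bounds return once $t$ is close to 1. They do not.

\begin{theorem}
For every $0<t<1$ there is a $t$-greedy sequence such that, for all sufficiently large $n$,
$$ M_n \geq n^{(1-t)/16} \qquad \mbox{and} \qquad \Delta_n \geq n^{1/2 + (1-t)/32}.$$
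\end{theorem}

A sequence can therefore collect $99.9\%$ of the optimal gain at every step and still have polynomially larger discrepancy than independent random points. The linear dependence of the first exponent on $1-t$ is correct.

\begin{theorem}
Let $0 < t \leq 1$. Every $t$-greedy sequence satisfies, for all $n \geq 2$,
$$ M_n \lesssim n^{\frac{1-t}{2-t}} (\log n)^2.$$
\end{theorem}

For $t>1/2$ this is smaller than $n^{1/3}$, with no need for a subsequence.

\subsection{Higher dimensions.}
Greedy $W_2$ minimization makes sense on $[0,1]^d$, where it no longer agrees with Kritzinger's rule \cite{stein}. There even exact minimization does not give a low-discrepancy sequence, and one coordinate suffices to see this.

\begin{theorem}
Let $d \geq 2$ and extend any finite subset of $[0,1]^d$ by exact greedy minimization of the $W_2$ distance to Lebesgue measure. Then the sequence of first coordinates satisfies, for some $c_d>0$ and infinitely many $n$,
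$$ \Delta_n \geq c_d \, n^{1-1/d} \qquad \mbox{and} \qquad M_n \geq c_d \, n^{1-2/d}.$$
\end{theorem}

The star discrepancy is at least $\Delta_n$, so it is not $o(n^{1/2})$ in the plane. For $d \geq 3$ it is infinitely often polynomially larger than that of random points.

\subsection{Related Results.}
Theorems 1 and 2 need $t<1$; exact minimization in one dimension is far better behaved. Cl\'ement \cite{clement} gave extensive numerical evidence for this. Denkta\c{s} \cite{denk} recently proved that exact greedy sequences for the analogous energy on the circle have bounded potential and logarithmic discrepancy. The proof uses a chord estimate, described there as the circle version of an estimate for Kritzinger's sequence. We claim no novelty for Theorem 3 when $t=1$, and the comparison with a chord in \S 2.8 is the same device as in \cite{denk}. Theorem 2 shows that logarithmic bounds do not survive any fixed relative error.

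The greedy rule is a variant of kernel herding \cite{chen}, for which Gr\"unew\"alder \cite{grun} has a counterexample to fast convergence with a specially built kernel. That a weakness parameter can affect an exponent is known for matching pursuit from work of Livshitz \& Temlyakov \cite{liv}, with a specially built dictionary. In our problem the kernel is fixed and only the points can be chosen. The proof of Theorem 3 also uses the idea of Shamir \& Zhang \cite{shamir} of comparing the last iterate of a subgradient method with suffix averages.

\section{Proofs}
We set up notation and verify \eqref{eq:base} in \S 2.1. The construction takes up \S 2.2 -- \S 2.6 and yields Theorems 1 and 2 in \S 2.7. Theorems 3 and 4 are proved in \S 2.8 and \S 2.9, which rely only on \S 2.1.

\subsection{The potential.}
Consider the kernel
$$ K(x,y) = \int_0^1 (1_{x \leq z} - z)(1_{y \leq z} - z) dz = \frac13 - \max\{x,y\} + \frac{x^2+y^2}{2}.$$
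It is 1-Lipschitz and has mean zero in each variable. Moreover, $-1/6 \leq K \leq 1/3$ and $K(x,x) \geq 1/12$. The \textit{potential} of a (signed) measure $\nu$ is $K\nu(x) = \int K(x,y) d\nu(y)$. It has mean zero and, almost everywhere,
\begin{equation} \label{eq:der}
(K\nu)'(x) = \nu([0,1]) \, x - \nu([0,x]).
\end{equation}
Let $u_n = \sum_{k \leq n} K(\cdot, x_k)$. Then $u_n' = -g_n$, so $M_n \leq \osc u_n \leq 2M_n$, where $\osc = \max - \min$. Expanding the square gives
$$ E_{n+1}(x) = E_n + 2u_n(x) + K(x,x).$$
Hence $\gamma_n = -2(u_n + q)$, where $q(x) = (x^2 - x + 1/6)/2$. We define the \textit{defect}
$$ D(u,x) = u(x) - t \cdot \min u,$$
so that the $t$-greedy rule reads $D(u_n + q, x_{n+1}) \leq 0$. As a function of $u$, the defect is subadditive, positively homogeneous and 2-Lipschitz in the supremum norm. We use these three facts throughout.

Since $g_n(x) + nx$ is nondecreasing with values in $[0,n]$, every $x$ is an endpoint of an interval of length $|g_n(x)|/n$ on which $g_n$ keeps its sign and $|g_n(y)| \geq |g_n(x)| - n|x-y|$. Thus every sequence satisfies
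\begin{equation} \label{eq:tri}
M_n \geq \frac{\Delta_n^2}{4n} \qquad \mbox{and} \qquad E_n \geq \frac{\Delta_n^3}{3n}.
\end{equation}

Now take a $t$-greedy sequence and put $\sigma_n = -\min u_n \geq 0$. Since $q$ is bounded, there is a constant $C$ such that, for all $n$,
\begin{equation} \label{eq:step}
u_n(x_{n+1}) \leq -t \sigma_n + C, \qquad \mbox{and therefore} \qquad E_n + \sum_{k<n} \sigma_k \lesssim n.
\end{equation}
With \eqref{eq:tri} and $M_n^2 \leq E_n$ this gives the first line of \eqref{eq:base}. For $v = u_n - \min u_n$, the Cauchy-Schwarz inequality gives
$$ \sigma_n E_n = \int_0^1 v \, dx \int_0^1 (v')^2 dx \geq \left( \int_0^1 \sqrt{v} \, |v'| \, dx \right)^2 \geq \frac49 (\max v)^3 \geq \frac49 M_n^3.$$
This is the Main Lemma of \cite{stein}, with $4/9$ in place of $1/16$. By \eqref{eq:step}, $\sigma_n$ is bounded along a subsequence, and the second line of \eqref{eq:base} follows.

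\subsection{Folding and completing words.}
A \textit{word} is a sequence of points in $[0,1]$, its \textit{letters}. The potential of a finite word is that of its counting measure. The defect of a letter $y$ is $D(u,y)$, where $u$ is the potential of the preceding letters. We first build words with bounded defects, and deal with $q$ and the constant in \S 2.6.

Below, $p$, $m$ and $R$ are powers of two. Let $\tau_p(x) = \dist(px, 2\mathbb{Z})$, which maps $[0,1]$ onto itself and satisfies $\tau_{2p} = \tau_2 \circ \tau_p$. Define words $F_p(y)$, the \textit{fibers}, by $F_1(y) = (y)$ and the concatenation $F_{2p}(y) = F_p(y/2) F_p(1-y/2)$. Each of the $p$ letters $z$ of $F_p(y)$ satisfies $\tau_p(z) = y$, and
\begin{equation} \label{eq:fiber}
\sum_{z \in F_p(y)} K(x,z) = \frac1p K(\tau_p(x), y).
\end{equation}
This is a direct computation for $p=2$ and follows by induction in general. A prefix of a fiber consists of fibers of distinct lengths, so its potential is at most $2/3$ in absolute value.

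Let $\lambda_m$ be the probability measure with weight $1/m$ at $1/m, \dots, (m-1)/m$ and weight $1/(2m)$ at $0$ and at $1$. The counting measure of $F_{2m}(0)$ is $2m \lambda_m$, so \eqref{eq:fiber} gives $\|K \lambda_m\|_{\infty} \leq 1/(12m^2)$. Replacing each letter $y$ of $F_{2R}(0)$ by $F_p(y)$ produces $F_{2pR}(0)$.

To \textit{fold} a word at scale $p$ is to replace each letter $y$ by $p$ copies of $F_p(y)$. This turns the potential $U$ into $U \circ \tau_p$ and the counting measure $T\lambda_R$ into $Tp^2 \lambda_{pR}$. While the copies of $F_p(y)$ are being written, the potential moves by at most $1/3 + 2/3$. Hence \textit{folding raises defects by at most 2}.

\begin{lemma}[Completion]
Let $\nu$ be the counting measure of a nonempty finite word. Then $-K\nu$ and $q - K\nu$ each attain their minimum at an atom of $\nu$. Moreover, if $T\lambda_R$ has integer weights, then any word with counting measure at most $T \lambda_R$ can be extended to one with counting measure $T\lambda_R$ by letters of defect at most $T/(6R^2)$.
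\end{lemma}
\begin{proof}
If $\nu$ has mass $r \geq 1$, the two derivatives are
$$ \nu([0,x]) - rx \qquad \mbox{and} \qquad \nu([0,x]) - (r-1)x - 1/2.$$
Both are nonpositive before the first atom, nonincreasing between atoms and nonnegative after the last atom. This proves the first claim. For the second, let $\nu$ be the part of $T\lambda_R$ that is still missing, so that the current potential is $TK\lambda_R - K\nu$. Append an atom $y$ of $\nu$ minimizing $-K\nu$. Since $D(-K\nu, y) = (1-t)\min(-K\nu) \leq 0$, its defect is at most $2T\|K\lambda_R\|_{\infty}$. Now repeat.
\end{proof}

\subsection{Amplifiers.}
The building block is a word that digs a well at the origin. Let $1 < Q < 2R$. A \textit{$(Q,R)$-amplifier} is a finite word $A$, with counting measure $\nu_A$, together with an integer $N \geq 6$ such that
\begin{enumerate}
\item[(A1)] every letter of $A$ has defect at most $N-3$,
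\item[(A2)] $D(K\nu_A, 0) \leq -(Q-1)N$,
\item[(A3)] $\nu_A + QN \delta_0 \leq 4NR^2 \lambda_R$.
\end{enumerate}
Its \textit{efficiency} is $\beta = \log Q/\log (2R) \in (0,1)$.

\begin{lemma}[Two Amplifiers]
For every $0<t<1$ there is an amplifier with $R=1$ and $Q = 1 + (1-t)/4$. For every power of two $R \geq 256$ and $t = R^{-2}$, there is an amplifier with $Q = R/128$.
\end{lemma}
\begin{proof}
For the first, let $N=10$ and let $A$ consist of 15 copies of the letter 1. Since $K(x,1) = x^2/2 - 1/6$, the defects are at most $14(1/3 + t/6) \leq 7$, and $D(K\nu_A,0) = -15(1-t)/6 = -(Q-1)N$. Condition (A3) holds because $4N\lambda_1 = 20(\delta_0 + \delta_1)$.

The second amplifier sweeps repeatedly across the interval, always staying near a zero of the potential. Let
$$ \phi(s) = \int_s^1 K(s,y) dy = -\frac{s(1-s)(1-2s)}{3}, \qquad \mbox{so that} \quad -\frac13 \leq \phi' \leq \frac16.$$
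Let $\phi_R$ be its piecewise linear interpolant at the nodes $i/R$; it has mean zero by symmetry. Let $\omega$ be the signed measure on the nodes with total mass zero and $\omega([0,x]) = \phi_R'(x)$ between nodes. By \eqref{eq:der}, $K\omega = -\phi_R$. The weights of $\omega$ are rational and at most $1/2$ in absolute value. Thus $\rho = \lambda_R + \omega/R$ is a probability measure with $\rho \leq 2\lambda_R$ and, for $y$ between nodes,
$$ |\rho([y,1]) - (1-y)| \leq \frac{1}{2R} + \frac{1}{3R} \leq \frac1R.$$

We describe $A$ first in terms of fractional masses. Put $S_k = (1+1/R)^k$ and let $\ell$ be the largest index with $S_{\ell+1} \leq R^2$. Then $S_{\ell} \geq R^2/2$. Start by depositing $\rho$ in any order; meanwhile the potential is at most $1/3$. For $k = 0, \dots, \ell$, sweep number $k$ starts from the measure $S_k \rho$ and deposits $S_k \rho/R$, node by node, from right to left. We stop the last sweep after the node $1/2$.

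While sweep $k$ is at the node $s$, the measure deposited so far is $S_k \rho + S_k \rho'/R$, where $\rho'$ consists of $\rho$ on $(s,1]$ and part of the atom at $s$. The mass that $\rho'$ gives to $[y,1]$ is within $1/R$ of $1 - \max\{y,s\}$. Integrating by parts and using $|K(x,0)| + \int_0^1 |\partial_y K(x,y)| dy \leq 1$, we obtain
$$ \left| K\rho'(x) - \int_s^1 K(x,y) dy \right| \leq \frac1R.$$
Since $K\rho = K\lambda_R - \phi_R/R$ and $S_k \leq R^2$, the current potential $V$ satisfies
$$ \left| V(x) - \frac{S_k}{R} \left( \int_s^1 K(x,y) dy - \phi_R(x) \right) \right| \leq \frac{S_k}{12R^2} + \frac{S_k}{R^2} \leq 2.$$
The bracket vanishes at $x=s$. The total mass never exceeds $R^2$, so $-t \min V \leq 1$. Hence all mass is deposited with defect at most 3. At the end we have $s = 1/2$, and the bracket at $x=0$ equals $-1/16$. Thus $D(V,0) \leq 3 - R/32$.

Now multiply all deposits by an integer $L \geq 3$ that makes them integers, read them as letters, and set $N = 4L$. Then (A1) and (A2) follow from $3L \leq N-3$ and $L(3 - R/32) \leq -(Q-1)N$. Condition (A3) follows from $\nu_A \leq 2LR^2\lambda_R$ and $\delta_0 \leq 2R\lambda_R$.
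\end{proof}

\subsection{Nesting.}
We fix $0<t<1$ and an amplifier. A folded amplifier digs a well at every point of a grid. Any word on that grid can then afford defects that are $Q$ times larger, and this can be iterated.

\begin{lemma}[Nesting]
Let $a \geq 1$ and $J \geq 0$ be integers. Put $m = (2R)^J$, $a_0 = a$, $a_{j+1} = \lfloor Q a_j \rfloor$ and $\Lambda = 8NR^2/(2R-Q)$. There is a word $W(J,a)$ with counting measure $4aNm^2 \lambda_m$ such that
\begin{enumerate}
\item[(i)] every letter has defect at most $aN$,
\item[(ii)] at least $a_J$ letters are equal to $0$ and have defect at most $aN - a_J N/3$,
\item[(iii)] the potential of every prefix is $\Lambda a m$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
For $J=0$, complete the empty word to $4aN\lambda_1$. The defects are at most $2aN/3$, there are $2aN$ zeros, and the length is $4aN \leq \Lambda a$.

Suppose the claim holds for $J$ and all $a$, and put $b = \lfloor Qa \rfloor$ and $p = 2m$. Form a word in three parts. The first is $A$ with each letter repeated $a$ times; its defects are at most $a(N - 3 + 2/3)$. The second consists of $bN$ zeros. By (A3), we can add a third part, with defects at most $2aN/3$, that completes the counting measure to $4aNR^2\lambda_R$.

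Fold this word at scale $p$. The counting measure becomes $4aN(2Rm)^2 \lambda_{2Rm}$, and the first and third parts now have defects at most $aN$. The second part has counting measure $bNp^2 \lambda_m = 4bNm^2\lambda_m$, so we may rearrange it into $W(J,b)$. This does not affect the other defects. Call the result $W(J+1,a)$.

The first part leaves the potential $a (K\nu_A) \circ \tau_p$, and $\tau_p$ vanishes at every letter of $W(J,b)$. By (A2) and subadditivity, the defects of these letters drop by at least $(Q-1)aN \geq bN - aN$. This gives (i) and (ii).

As a multiset, a prefix of $W(J+1,a)$ consists of at most $4aNR^2p$ fibers, together with a prefix of either one fiber or $W(J,b)$. By \eqref{eq:fiber}, fibers have 1-Lipschitz potentials. The Lipschitz constant is therefore at most
$$ 8aNR^2 m + \max\{2m, \Lambda b m\} \leq (8NR^2 + \Lambda Q) a m = \Lambda a \cdot 2Rm,$$
which is (iii).
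\end{proof}

\subsection{Building a stack at the origin.}
We now spread the letters of $W(J,a)$ evenly, except for the zeros in (ii), and concatenate many such words.

\begin{proposition}
Suppose there is an amplifier of efficiency $\beta$. Then there is an infinite word, with defects bounded from above, whose first $n$ letters include $\gtrsim n^{2/(4-\beta)}$ zeros for all large $n$. There is also an infinite word, with defects bounded from above, such that $\|u_n\|_{\infty} \gtrsim n^{\beta/2}$ for infinitely many $n$.
\end{proposition}
\begin{proof}
Fix an integer $a \geq 1 + 1/(Q-1)$ and write $h_J = a_J$, $m_J = (2R)^J$ and $T_J = 4aNm_J^2$. Constants may depend on $a$ and on the amplifier. The quantity $a_j - 1/(Q-1)$ grows at least by a factor $Q$ in each step, so $Q^J \leq h_J \leq aQ^J$. Thus $h_J \asymp m_J^{\beta}$, the ratio $h_J/T_J$ decreases, and $\sum_J h_J^2/T_J < \infty$.

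Our word consists of $k_0$ blocks of level 0, then $k_1$ blocks of level 1, and so on. A block of level $J$ will be a perturbation of $W(J,a)$. For the first claim take $k_J = \lceil \kappa T_J/h_J \rceil$ with $\kappa = (Q-1)/(aQ)$, and for the second take $k_J = 1$. In both cases
\begin{equation} \label{eq:k}
\sum_{j=0}^{\infty} \frac{k_j}{T_j} < \infty \qquad \mbox{and} \qquad \sum_{j \leq J} \frac{k_j h_j^2}{T_j} \leq h_J + \mathcal{O}(1).
\end{equation}
Let $n_i$ and $s_i$ be the sums of $T_J$ and of $h_J$, respectively, over the first $i$ blocks. Put $w_i = s_i/n_i$ and $w_0 = w_1$. The sequence $w_i$ is nonincreasing. Consider block $i$, of level $J$, and abbreviate $h = h_J$, $m = m_J$, $T = T_J$. Then
\begin{equation} \label{eq:w}
h/T \leq w_i \leq w_{i-1} \lesssim h/T.
\end{equation}
The last bound is clear for $J=0$. For $J \geq 1$, note that $k_jh_j$ is comparable to an increasing geometric sequence, so that $w \lesssim h_{J-1}/T_{J-1}$ already at the end of level $J-1$.\\

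\textbf{The points of the block.} We aim for the measure $\nu_i = s_i \delta_0 + n_i 1_{[w_i,1]} dx$. By \eqref{eq:der},
$$ K\nu_i(x) = \frac{n_i}{2} (w_i - x)_+^2 - \frac{n_i w_i^3}{6}.$$
The difference $\nu_i - \nu_{i-1}$ consists of $h\delta_0$ and a density of mass $T-h$, equal to $n_i \geq T$ on $[w_i, w_{i-1}]$ and to $T$ on $[w_{i-1},1]$. Cut this density into consecutive pieces of unit mass. Let $X$ consist of their barycenters and $h$ zeros.

Each piece has length at most $1/T$. Replacing it by its barycenter changes the integral of $y^2/2$ by at most $T^{-2}$. It changes the integral of $\max\{x,y\}$ only if $x$ lies inside the piece, and then by at most $1/T$. So the potential of $X$ is within $2/T$ of $K(\nu_i - \nu_{i-1})$. By \eqref{eq:k}, the first $i$ blocks then have potential $K\nu_i + \mathcal{O}(1)$, uniformly in $i$.\\

\textbf{The order of the block.} Mark $h$ zeros of $W(J,a)$ as in (ii). We first move the letters onto the grid $\{(2l-1)/(2T): 1 \leq l \leq T\}$. Each node $z \in \{0, 1/m, \dots, 1\}$ occurs exactly as often as there are grid points within $1/(2m)$ of $z$, and we assign those grid points to its occurrences. At an interior node we use pairs $z + \eta, z - \eta$ for consecutive occurrences. At the node 0 we give the $h$ smallest grid points to the marked letters.

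A pair changes the potential at $x$ by
$$ K(x,z+\eta) + K(x,z-\eta) - 2K(x,z) = \eta^2 - (\eta - |x-z|)_+.$$
For given $x$, the last term involves only one node, so all pairs together contribute $\mathcal{O}(T/m^2)$. A prefix also contains at most $m$ unpaired interior letters and at most $T/m$ letters at the endpoints, each of which moves by at most $1/(2m)$. Hence the potential of every prefix changes by $\mathcal{O}(1)$.

Next, replace the $l$-th smallest grid point by the $l$-th smallest element of $X$. Counting pieces from the right shows that only the first $r = \lceil Tw_{i-1} \rceil \lesssim h$ points move, and they stay in $[0, r/T]$. Potentials change by at most $r^2/T \lesssim 1$. The resulting word is block $i$. Its marked letters equal 0 and all its other letters are at least $w_i$.

Altogether each letter has moved by $\mathcal{O}(1/m)$. By the Nesting Lemma, including (iii), and since $N \geq 6$, the block on its own has defects at most $\mathcal{O}(1)$, and at most $\mathcal{O}(1) - 2h$ at the marked letters.\\

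\textbf{The earlier blocks.} These raise the defect of a letter $x$ by at most
$$ D(K\nu_{i-1}, x) + \mathcal{O}(1) \leq \frac{n_{i-1}}{2} (w_{i-1} - x)_+^2 + \mathcal{O}(1).$$
For an unmarked letter, \eqref{eq:w} gives $w_{i-1} - x \leq w_{i-1} - w_i = (Tw_{i-1} - h)/n_i \lesssim h/n_i$. The first term is then $\lesssim h^2/n_i \lesssim 1$. For a marked letter and $i \geq 2$ it equals $s_{i-1}^2/(2n_{i-1})$, which is at most $h + \mathcal{O}(1)$ by Cauchy-Schwarz and \eqref{eq:k}. Thus all defects in the infinite word are bounded from above, and the marked letters of level $J$ have defect at most $\mathcal{O}(1) - h_J$.

Finally, let the $n$-th letter belong to level $J \geq 1$. In the first case $n \lesssim T_J^2/h_J \asymp m_J^{4-\beta}$, and level $J-1$ has supplied $k_{J-1} h_{J-1} \gtrsim m_J^2$ zeros. In the second case $n \lesssim m_J^2$, and the potential $u$ just before a marked letter satisfies $2\|u\|_{\infty} \geq h_J - \mathcal{O}(1)$.
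\end{proof}

\subsection{Removing the additive constant.}
Replacing each letter by one fiber $F_p(y)$ divides potentials by $p$. What is left of the defect can be absorbed by ordering the fibers well. For a finite multiset $\nu$, write $f_{\nu} = q - K\nu$.

\begin{lemma}[Ordering]
Let $0<t<1$. There is $0 < c \leq 1/48$ with the following property. Call $\nu$ good if $\min f_{\nu} \leq -c$. Then every nonempty good $\nu$ has an element $z$ such that $D(f_{\nu}, z) \leq -(1-t)c$ and $\nu - \delta_z$ is good.
\end{lemma}
\begin{proof}
The function $f_{\nu}$ has mean zero. It is never identically zero, since its derivative is $\nu([0,x]) - (r-1)x - 1/2$ when $\nu$ has $r$ elements. By compactness, we can choose $c$ so small that all multisets with at most three elements are good. We also require $\sqrt{c} + 2c \leq \eta^2$, where $\eta = (1-t)/100$.

By the Completion Lemma, some $z \in \nu$ minimizes $f_{\nu}$, and then $D(f_{\nu},z) \leq -(1-t)c$. If $\nu - \delta_z$ is good, we are done. Otherwise $\nu - \delta_z$ has at least four elements, and
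$$ f = f_{\nu - \delta_z} = f_{\nu} + K(\cdot, z)$$
satisfies $f > -c$, and hence $\|f\|_{L^1} \leq 2c$. In that case we use a neighbor of $z$.

Let $x_0$ lie at distance $2\eta$ from $z$, towards the farther endpoint of $[0,1]$. Let $z'$ minimize $\psi(x) = f(x) + (x - x_0)^2$. Some $x$ within $\sqrt{c}$ of $x_0$ has $f(x) \leq \sqrt{c}$, so $\psi(z') \leq \sqrt{c} + c$. It follows that $f(z') \leq \sqrt{c} + c$ and $|z' - x_0| \leq \eta$. In particular, $0<z'<1$ and $\eta \leq |z'-z| \leq 3\eta$. Away from the atoms of $\nu - \delta_z$ we have $\psi'' \leq -3 + 2 < 0$, so $z'$ is one of these atoms. Moreover,
\begin{align*}
D(f_{\nu}, z') &= f(z') - K(z',z) - t f(z) + tK(z,z) \\
&\leq \sqrt{c} + 2c + 3\eta - \frac{1-t}{12} \leq -(1-t)c.
\end{align*}
Finally, $f_{\nu - \delta_{z'}} = f + K(\cdot, z') - K(\cdot, z)$. The difference of the two kernels is affine with slope $\pm 1$ between $z$ and $z'$. Hence $\|f_{\nu - \delta_{z'}}\|_{L^1} \geq \eta^2/4 - 2c \geq 2c$. Since this function has mean zero, $\nu - \delta_{z'}$ is good.
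\end{proof}

\subsection{Proof of Theorem 1 and Theorem 2}
\begin{proof}
Let $(y_k)$ be one of the two words in the Proposition, with potentials $U_k$ and defects at most $C_0 \geq 0$. Fix a power of two $p \geq 16$ with $(C_0+1)/p \leq (1-t)c$. Every fiber $F_p(y)$ is good, by \eqref{eq:fiber} and because $\min q = -1/24$. Let $(x_n)$ list $F_p(y_1), F_p(y_2), \dots$, where each fiber is ordered by repeated use of the Ordering Lemma.

Suppose $x_{n+1}$ belongs to the $k$-th fiber, and let $\nu$ be the part of this fiber that is unused at time $n$. Then $u_n + q = p^{-1} U_k \circ \tau_p + f_{\nu}$, so
$$ D(u_n + q, x_{n+1}) \leq \frac{D(U_k, y_k)}{p} + D(f_{\nu}, x_{n+1}) \leq \frac{C_0+1}{p} - (1-t)c \leq 0.$$
Thus $(x_n)$ is $t$-greedy at every step. The fiber $F_p(0)$ contains 0, and $u_{pk} = p^{-1} U_k \circ \tau_p$. By \eqref{eq:tri}, the first word therefore gives, for all large $n$,
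$$ \Delta_n \geq g_n(0) \gtrsim n^{\frac{2}{4-\beta}}, \qquad M_n \gtrsim n^{\frac{\beta}{4-\beta}}, \qquad E_n \gtrsim n^{\frac{2+\beta}{4-\beta}}.$$
The second word gives $M_n \geq \|u_n\|_{\infty}/2 \gtrsim n^{\beta/2}$ for infinitely many $n$.

The second amplifier has $\beta = \log(R/128)/\log(2R)$, which tends to 1 as $R \rightarrow \infty$. This proves Theorem 1. The first amplifier has $\beta = \log_2(1 + (1-t)/4) \geq (1-t)/4$. Since $\beta/(4-\beta) > \beta/4$ and $2/(4-\beta) > 1/2 + \beta/8$, this proves Theorem 2.
\end{proof}

\subsection{Proof of Theorem 3}
We first show that additive errors are amplified by at most a power of the logarithm.

\begin{lemma}[Additive Errors]
Let $\delta \geq 1$ and $n \geq 2$. If $u_k(x_{k+1}) \leq \min u_k + \delta$ for all $k<n$, then $\osc u_n \lesssim \delta (\log n)^2$ with an absolute constant.
\end{lemma}
\begin{proof}
After decreasing $n$, we may assume that $H = \osc u_n \geq \osc u_k$ for all $k \leq n$. We may also assume $H \geq 1$. Extend each $u_k$ to an even 2-periodic function on $\mathbb{R}$. Call the points $\pm x_j + 2\mathbb{Z}$, counted with multiplicity, the \textit{copies} of $x_j$. Then $u_k''$ equals $k$ minus unit masses at the copies of $x_1, \dots, x_k$.

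Fix a point at which $u_n$ is maximal; it has to be a copy. For $0 \leq i < H/(3\delta)$, let $I_i$ be the component of $\{u_n > \min u_n + 3\delta i\}$ containing this point, and let $\ell_i \leq 2$ be its length. Given $i \geq 1$, let $k<n$ be the largest index such that $x_{k+1}$ has a copy $y \in I_i$, and put $T_i = n-k$. On $I_i$, the function $u_n - u_{k+1}$ has second derivative $T_i - 1$ and oscillation at most $2H$. Therefore
\begin{equation} \label{eq:time}
T_i \leq 1 + 16H/\ell_i^2 \leq 20H/\ell_i^2.
\end{equation}
We now compare with chords over $I_{i-1}$. At $y$, the function $u_n$ exceeds its chord by more than $3\delta$, while $u_k$ exceeds its chord by at most $\delta$. If $G$ is the Dirichlet Green function of $I_{i-1}$, it follows that
$$ 2\delta \leq \sum_z G(y,z),$$
where $z$ runs over the copies of $x_{k+1}, \dots, x_n$ in $I_{i-1}$. We have $G \leq 1/2$, so the at most two copies of $x_{k+1}$ contribute at most $1 \leq \delta$. The other copies lie in $I_{i-1} \setminus I_i$, where $G(y,z) \leq \dist(z, \partial I_{i-1}) \leq \ell_{i-1} - \ell_i$. If there are $r_i$ of them, then
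\begin{equation} \label{eq:shell}
\delta \leq r_i (\ell_{i-1} - \ell_i).
\end{equation}

Fix $L>0$ and consider the indices $i \geq 1$ with $L/2 < \ell_i \leq \ell_{i-1} \leq L$. By \eqref{eq:time}, the largest of their $T_i$ is some $T \lesssim H/L^2$. The function $v = u_n - u_{n-T}$ satisfies $v'' \leq T$ and $\osc v \leq 2H$ on $\mathbb{R}$, which forces $|v'| \leq 2\sqrt{HT}$. An interval of length $L$ thus contains at most $TL + 4\sqrt{HT} \lesssim H/L$ copies of the last $T$ points. The sets $I_{i-1} \setminus I_i$ are disjoint and lie in one such interval, so $\sum r_i \lesssim H/L$ and $\sum (\ell_{i-1} - \ell_i) \leq L$. By \eqref{eq:shell} and Cauchy-Schwarz, the number of these indices is $\lesssim \sqrt{H/\delta}$.

Since $|u_n'| \leq n$, every $\ell_i$ except possibly the last is at least $1/n$. Summing over dyadic values of $L$ gives
$$ H/\delta \lesssim \left(1 + \sqrt{H/\delta}\right) \log n,$$
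and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem 3]
By \eqref{eq:step}, $u_k(x_{k+1}) \leq \min u_k + (1-t)\sigma_k + C$. For $t=1$ the Lemma applies directly. For $t<1$ it suffices to prove $\sigma_n \lesssim n^{(1-t)/(2-t)}$. After enlarging $C$, we have for $j \leq k$
\begin{align*}
\|g_{k+1} - g_j\|_{L^2}^2 - \|g_k - g_j\|_{L^2}^2 &= 2(u_k - u_j)(x_{k+1}) + K(x_{k+1}, x_{k+1}) \\
&\leq 2(\sigma_j - t\sigma_k + C).
\end{align*}
Summing over $j \leq k \leq n$ shows that $\sigma_j + C$ is at least $t$ times the average of $\sigma_j, \dots, \sigma_n$. In terms of
$$ B_{\ell} = \sum_{k = n-\ell+1}^{n} \left( \sigma_k + \frac{C}{1-t} \right), \qquad 0 \leq \ell \leq n,$$
this says $B_{\ell} - B_{\ell-1} \geq tB_{\ell}/\ell$. Hence $B_{\ell} \geq (1 + t/\ell) B_{\ell-1} \geq (1+1/\ell)^t B_{\ell-1}$, so $B_{\ell}/(\ell+1)^t$ is nondecreasing.

We may assume $\sigma_n \geq 1$ and take $\ell = \lceil \sigma_n \rceil \leq n$. Since $|\sigma_{k+1} - \sigma_k| \leq 1/3$, we have $B_{\ell} \geq \sigma_n^2/2$. On the other hand, $B_n \lesssim n$ by \eqref{eq:step}. Therefore $\sigma_n^{2-t} \lesssim n^{1-t}$.
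\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
Let $\xi_n$ be the first coordinate of $x_n$. We claim that every greedily chosen point satisfies
\begin{equation} \label{eq:sep}
|x_n - x_j| \gtrsim_d (n \xi_n)^{-1/(d-1)} \qquad \mbox{for all}~j<n.
\end{equation}
Optimal transport to $x_1, \dots, x_n$ partitions the cube into $n$ sets of volume $1/n$. Let $A$ and $B$ be those of $x_n$ and $x_j$, and put $r = |x_n - x_j|$. By minimality, $x_n$ is the barycenter of $A$.

Let $A' \subset A \cup B$ have volume $1/n$ and barycenter $x'$. Sending $A'$ to $x'$ and the rest of $A \cup B$ to $x_j$ costs
$$ \int_{A \cup B} |y - x_j|^2 dy - \frac{|x' - x_j|^2}{n}.$$
The choice $A' = A$ is optimal, so $|x' - x_j| \leq r$ for every $A'$. Apply this to the two halves into which a hyperplane $y_i = \mu_i$ bisects $A \cup B$. The $i$-th coordinates of their barycenters differ by $n\int_{A \cup B} |y_i - \mu_i| dy$, so this quantity is at most $2r$. We also have $n\int_A y_1 dy = \xi_n$. By Markov's inequality, at least half of $A$ lies in the box
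$$ 0 \leq y_1 \leq 2d\xi_n, \qquad |y_i - \mu_i| \leq 4dr \quad \mbox{for}~2 \leq i \leq d.$$
Thus $1/(2n) \leq 2d\xi_n (8dr)^{d-1}$, which is \eqref{eq:sep}.

Let $n_0$ exceed the size of the initial set and put $s = n_0^{1-1/d}$. Consider the points $x_k$ with $k > n_0$ and $k\xi_k \leq s$. They lie within $n_0^{-1/d}$ of a face of the cube and, by \eqref{eq:sep}, are at mutual distances $\gtrsim_d n_0^{-1/d}$. There are therefore at most $C_d s$ of them. For every $n \geq n_0$, they include all $x_k$ with $n < k \leq 2n$ and $\xi_k \leq s/(2n)$. The number of these is
$$ \frac{s}{2} + g_{2n}\left(\frac{s}{2n}\right) - g_n\left(\frac{s}{2n}\right) \geq \frac{s}{2} - \Delta_{2n} - \Delta_n.$$
Fix an integer $J > 4C_d$ and sum over $n = n_0, 2n_0, \dots, 2^{J-1}n_0$. It follows that $\Delta_n \geq s/8 \gtrsim_d n^{1-1/d}$ for some $n_0 \leq n \leq 2^J n_0$. The bound for $M_n$ then follows from \eqref{eq:tri}.
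\end{proof}

\textbf{Remark.} Let $\alpha(t)$ be the supremum of $\liminf_{n \rightarrow \infty} \log M_n/\log n$ over all $t$-greedy sequences in $[0,1]$. We have shown that, for $0<t<1$,
$$ \frac{1-t}{16} \leq \alpha(t) \leq \min\left\{ \frac13, \frac{1-t}{2-t} \right\} \qquad \mbox{and} \qquad \lim_{t \rightarrow 0} \alpha(t) = \frac13.$$
We do not know the exact value of $\alpha(t)$ for any fixed $0<t<1$.

\begin{thebibliography}{9}

\bibitem{chen} Y. Chen, M. Welling and A. Smola, Super-samples from kernel herding, Proceedings of UAI 2010, arXiv:1203.3472.

\bibitem{clement} F. Cl\'ement, Outperforming the best 1D low-discrepancy constructions with a greedy algorithm, arXiv:2406.18132.

\bibitem{denk} K. B. Denkta\c{s}, Logarithmic growth of Bernoulli energy for greedy sequences on the circle, arXiv:2612.03754.

\bibitem{grun} S. Gr\"unew\"alder, Compressed empirical measures (in finite dimensions), arXiv:2204.08847.

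\bibitem{kritzinger} R. Kritzinger, Uniformly distributed sequences generated by a greedy minimization of the $L_2$ discrepancy, arXiv:2109.06298.

\bibitem{liv} E. D. Livshitz and V. N. Temlyakov, Two lower estimates in greedy approximation, Constr. Approx. 19 (2003), 509--523.

\bibitem{shamir} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proceedings of ICML 2013.

\bibitem{stein} S. Steinerberger, On combinatorial properties of greedy Wasserstein minimization, J. Math. Anal. Appl. 532 (2024), 127940, arXiv:2207.08043.

\bibitem{tem} V. N. Temlyakov, Weak greedy algorithms, Adv. Comput. Math. 12 (2000), 213--227.

\end{thebibliography}

\end{document}
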